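# Safe Borrowing Without Hindsight in Federated Causal Survival Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated survival estimators choose at each follow-up time how much to borrow from a source site. We ask whether an estimator can gain when the source agrees with the target, never lose when it does not, and use at time $t$ only the follow-up observed through $t$. For local asymptotic integrated squared error, this is possible exactly when a kernel built from the target's conditional survival functions has rank at least three. For the two curves of a two-arm study, it is therefore possible if and only if some baseline covariate is prognostic. We give an explicit estimator of these curves that takes three numbers from the source and is safe at every horizon, whatever those numbers are. For general contrasts with piecewise analytic kernels, we also characterize when improvement is compatible with safety at every horizon. The proof treats accumulated risk savings as a density transported by a linear control system. Among fractional Brownian motions, the same arguments single out Brownian motion as the only one whose path is admissible among adapted estimators of its drift.

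## 1 INTRODUCTION

Liu et al. (2026a) estimate treatment-specific survival curves at a target site by averaging site-level estimators with time-specific weights. Apart from nuisance fits and tuning, their estimate at time $t$ uses only follow-up through $t$. The Kaplan–Meier estimator has this property exactly: extending follow-up lengthens the reported curve without revising it. We call such estimators *non-anticipating*.

Their efficiency guarantee holds at a fixed distribution. Consistent selection generally pays for such a guarantee with inflated risk when a bias is too small to detect (Leeb & Pötscher, 2008). Stein shrinkage can avoid that price for a whole curve, but the standard constructions use late follow-up to revise early estimates. We ask when borrowing can be both safe and non-anticipating.

**Related work.** Liu et al. (2026a,b) extend the federated weights of Han et al. (2025) to censored outcomes. The first paper asks whether the target-only estimator can be beaten without a common conditional outcome distribution (CCOD). Other recent methods calibrate external survival models to the target (Bi et al., 2026; Wang et al., 2026). Green & Strawderman (1991) and Rosenman et al. (2023) shrink a fixed vector safely toward a biased estimate, and Hansen (2016) develops local asymptotic shrinkage theory. These shrinkage results impose no time ordering.

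For Gaussian processes, Berger & Wolpert (1983) and Privault & Réveillac (2008) dominate the observed path as an estimator of its drift. The latter authors note that their estimators are anticipating, and their lower bound for adapted estimators requires unbiasedness. Musta et al. (2017, Remark 2.3) raise the comparison of adapted and non-adapted estimators, again under unbiasedness. We know of no earlier criterion for a Stein effect among adapted estimators.

**Contributions.** We give an exact rank criterion at a fixed horizon (Theorem 2.4). For piecewise analytic kernels, we give an exact criterion for safety at all horizons at once (Theorem 2.5). For the two treatment-specific curves, we construct a data-driven estimator that needs no analyticity and no model for the source (Theorem 2.6). We also show that purely time-specific weights cannot borrow safely, and that no horizon-free improvement exists for two curves on a finite grid (Proposition 2.8). Proofs are in Appendix A.

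## 2 METHODOLOGY

### 2.1 PROBLEM SETUP AND TARGET ESTIMAND

**Observed data.** Sites $k=0,\dots,K-1$ hold independent i.i.d. samples of $\mathcal O=(\mathbf X,A,Y,\Delta)\sim P^k$. Here $\mathbf X$ is a covariate vector, $A\in\{0,1\}$ is the treatment, $Y=\min(T,C)$ and $\Delta=\mathbb I(T\le C)$. Site $0$ is the target. The sample sizes satisfy $n_0=n$ and $n_k\asymp n$. The history through time $t$ is
$$\mathcal O(t)=\big(\mathbf X,\ A,\ Y\wedge t,\ \mathbb I(Y\le t),\ \Delta\mathbb I(Y\le t)\big).$$

**Target estimand.** Write $S$, $G$ and $\pi$ for the target's conditional survival function, censoring survival function and propensity score.

**Assumption 2.1.** At the target, treatment is unconfounded given $\mathbf X$, and censoring is independent given $(A,\mathbf X)$. The functions $\pi(a\mid\mathbf x)$ and $G(\tau\mid a,\mathbf x)$ are bounded away from zero. The event time has a hazard satisfying $0<\lambda(t\mid a,\mathbf x)\le\bar\lambda$ on $(0,\tau]$.

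The treatment-specific curves are $\theta(t,a)=\mathbb E\,S(t\mid a,\mathbf X)$, with the expectation taken at the target. We estimate $J$ fixed contrasts,
$$\vartheta_j(t)=\sum_a c_{ja}\theta(t,a),\qquad j=1,\dots,J.$$
Examples are one curve, both curves, and their difference. Define the *survival kernel* and its rank on a set $I$ of times by
$$v_{t,j}(a,\mathbf x)=c_{ja}S(t\mid a,\mathbf x),\qquad \operatorname{rank}(I)=\dim\operatorname{span}\{v_{t,j}:t\in I,\ j\le J\}.$$
The span is taken in $L^2$ of the target law of $(A,\mathbf X)$.

### 2.2 SINGLE-SITE ESTIMATION

**Efficient influence function.** The process
$$\mathcal H_t=\frac1{\pi(A\mid\mathbf X)}\left\{\frac{\mathbb I(Y\le t,\Delta=1)}{S(Y\mid A,\mathbf X)G(Y-\mid A,\mathbf X)}-\int_0^{t\wedge Y}\frac{\lambda(u\mid A,\mathbf X)\,du}{S(u\mid A,\mathbf X)G(u\mid A,\mathbf X)}\right\}$$
is a bounded martingale for the histories $\mathcal O(t)$. For $t>0$,
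$$\sigma_t(a,\mathbf X):=\mathbb E\{\mathbb I(A=a)\mathcal H_t^2\mid\mathbf X\}=\frac1{\pi(a\mid\mathbf X)}\int_0^t\frac{\lambda}{SG}(u\mid a,\mathbf X)\,du>0.$$
The efficient influence function of $\vartheta_j(t)$ is $\varphi_{t,j}=\mathcal T_tv_{t,j}$ (Westling et al., 2024), where
$$\mathcal T_tv=\sum_a\{v(a,\mathbf X)-\mathbb Ev(a,\mathbf X)\}-v(A,\mathbf X)\mathcal H_t.\tag{1}$$

**Landmark summaries.** Fix a time $s\in(0,\tau)$ and three pairs $(a_i,Q_i)$. Each $Q_i$ is a fixed reference distribution with a bounded density $f_i$ relative to the target covariate law. The standardized probabilities
$$\beta_i=\int S(s\mid a_i,\mathbf x)\,dQ_i(\mathbf x),\qquad i=1,2,3,$$
have influence functions $d_i=-f_i(\mathbf X)\mathbb I(A=a_i)S(s\mid a_i,\mathbf X)\mathcal H_s$. For $t\ge s$, the $3\times J$ matrix $\Psi_t=\operatorname{Cov}(d,\varphi_t)$ has entries
$$\Psi_t(i,j)=\int v_{t,j}(a_i,\mathbf x)\,S(s\mid a_i,\mathbf x)\,\sigma_s(a_i,\mathbf x)\,dQ_i(\mathbf x).\tag{2}$$

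**Assumption 2.2.** The target-only estimators $\widehat\vartheta^0(t)$ and $\widehat\beta^0$ use histories through $t$ and $s$, respectively. They are asymptotically linear with influence functions $\varphi_t$ and $d$, uniformly in $t\le\tau$.

Such expansions are the usual conclusion of product-rate conditions on nuisance estimators. With finitely many covariate values, stratified Kaplan–Meier estimators satisfy them. At any fixed law, the linear expansions themselves satisfy the assumption, so it does not restrict the existence statements below.

A *message* is any random vector $\widetilde\beta_n\in\mathbb R^3$ that is independent of the target data and available at time $s$. It is *accurate* if $\widetilde\beta_n-\beta=O_p(n^{-1/2})$. Under CCOD, a source's root-$n$ estimate of its own standardized probabilities is accurate, even under covariate and censoring shifts. Put $Z_n=\sqrt n(\widehat\beta^0-\widetilde\beta_n)$.

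### 2.3 SAFE AND NON-ANTICIPATING ESTIMATORS

Let $h=(h_k)$ have bounded, mean-zero components. Under $\mathbb P_{n,h}$, site $k$ samples from $(1+h_k/\sqrt{n_k})P^k$, and the estimand is $\vartheta_{n,h}$. For an estimator with square-integrable paths, the local risk at horizon $u$ is
$$\mathcal R_u(h)=\lim_{L\to\infty}\limsup_{n\to\infty}\mathbb E_{n,h}\left[L\wedge n\int_0^u|\widehat\vartheta(t)-\vartheta_{n,h}(t)|^2dt\right].$$
The target-only estimator has risk $\mathcal R^0_u=\int_0^u\mathbb E|\varphi_t|^2dt$ for every $h$.

**Definition 2.3.** An estimator is *non-anticipating* if $\widehat\vartheta(t)$ depends only on the histories through $t$ at all sites. It is *safe at $u$* if $\mathcal R_u(h)\le\mathcal R_u^0$ for all $h$. A non-anticipating estimator is:

- an *improvement at $\tau$* if it is safe at $\tau$, with strict inequality for some $h$;
- a *horizon-free improvement* if it is safe at every $u\le\tau$, with strict inequality for some $(u,h)$.

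The second notion protects an analysis whose follow-up may be cut short. Both notions allow full pooling of the data.

**The Gaussian limit.** Let $\mathbb H=\bigoplus_kL^2_0(P^k)$, and let $\mathbb H_t$ consist of its elements that depend only on $\mathcal O(t)$. In the limit experiment one observes
$$\Xi(f)=\langle f,h\rangle+W(f),\qquad f\in\mathbb H,$$
where $W$ is centered Gaussian with covariance $\langle\cdot,\cdot\rangle$. A rule $\Xi(\varphi_t)+g_t$ for estimating $\langle\varphi_t,h\rangle$ is *adapted* if $g_t$ is a function of $\Xi(\mathbb H_t)$ for almost every $t$. Its excess risk is
$$D_u(h)=\mathbb E_h\int_0^u\{2W(\varphi_t)^\top g_t+|g_t|^2\}\,dt.$$

### 2.4 BORROWING WITHOUT HINDSIGHT

Assumptions 2.1 and 2.2 hold throughout this section.

#### 2.4.1 THE RANK CRITERIA

**Theorem 2.4** (Fixed horizon). *An improvement at $\tau$ exists if and only if $\operatorname{rank}([0,\tau])\ge3$.*

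A curve has infinitely many coordinates, but by (1) its estimation error is driven by a martingale of dimension $\operatorname{rank}([0,\tau])$. For non-anticipating estimators, Stein's threshold of three applies to that dimension.

Call $S$ *piecewise analytic* if finitely many cut points divide $(0,\tau)$ into open intervals on which each map $t\mapsto S(t\mid a,\cdot)\in L^2$ is real analytic.

**Theorem 2.5** (All horizons). *If $S$ is piecewise analytic, a horizon-free improvement exists if and only if one of the pieces has rank at least three.*

In both theorems, the estimator we construct is safe for every sequence of messages and gains strictly for every accurate one. Its coefficients are tuned to the function $\Psi$ at the given target law. For the two curves, we now remove both this tuning and the analyticity.

#### 2.4.2 A DATA-DRIVEN ESTIMATOR FOR TWO ARMS

Let $\vartheta=(\theta(\cdot,0),\theta(\cdot,1))$ and take $(a_1,a_2,a_3)=(0,0,1)$; the arms may be exchanged. One may think of $Q_1$ as a high-risk population and $Q_2$ as a low-risk one. For $t\ge s$, let $\psi_i(t)$ be the single nonzero entry in row $i$ of $\Psi_t$, and set
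$$b_i(t)=\frac{\psi_i(t)}{\psi_i(s)},\qquad \kappa_t=\frac{b_2(t)}{b_1(t)}-1,\qquad \rho_t=\max_{s\le u\le t}\kappa_u.$$
The clock $\rho_t$ measures how far the two populations have separated since time $s$. For $r>0$ and $z\in\mathbb R^3$, define
$$q_r(z)=1+5z_1^2-\frac{6z_1z_2}r+\frac{2z_2^2}{r^2}+z_3^2,\qquad F_0(r,z)=\frac{2z_2/r-5z_1}{q_r(z)},\qquad F_1(r,z)=\frac{-2z_3}{q_r(z)}.$$
Set $F_a(0,z)=0$, $B=\bar\lambda e^{\bar\lambda\tau}$ and $\gamma=e^{-2\bar\lambda\tau}/(100B)$.

**Algorithm 1** (Non-anticipating borrowing).

1. Until time $s$, report the target-only curves.
2. At time $s$, receive the message and compute
$$\widehat z=\left(\frac{Z_{n1}}{\widehat\psi_1(s)},\ \frac{Z_{n2}}{\widehat\psi_2(s)}-\frac{Z_{n1}}{\widehat\psi_1(s)},\ \frac{Z_{n3}}{\widehat\psi_3(s)}\right).$$
3. At each $t\ge s$, form $\widehat b_i(t)$, truncated to $[e^{-\bar\lambda\tau},1]$, and $\widehat\kappa_t$. Put
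$$\widehat\rho_t=\inf_{s\le u\le t}\Big\{\sup_{s\le w\le u}\widehat\kappa_w+B(t-u)\Big\}.$$
4. With $\widehat\rho_t'$ the left derivative, taken as zero where it does not exist, report
$$\widehat\theta(t,0)=\widehat\theta^0(t,0)+\frac{\gamma\widehat\rho_t'F_0(\widehat\rho_t,\widehat z)}{\sqrt n\,\widehat b_1(t)},\qquad \widehat\theta(t,1)=\widehat\theta^0(t,1)+\frac{\gamma\widehat\rho_t'F_1(\widehat\rho_t,\widehat z)}{\sqrt n\,\widehat b_3(t)}.$$

#### 2.4.3 THEORETICAL PROPERTIES

**Theorem 2.6** (Safety against any source). *Suppose the target's estimates $\widehat\psi_i$ are positive, non-anticipating and uniformly consistent on $[s,\tau]$. For every sequence of messages, Algorithm 1 is safe at every horizon. If the messages are accurate and $\rho_u>0$, then $\mathcal R_u(h)<\mathcal R_u^0$ for every $h$.*

Call $\mathbf X$ *prognostic* if $S(t\mid a,\mathbf X)$ is not almost surely constant for some $a$ and $t\le\tau$.

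**Corollary 2.7.** *For the two curves, the following are equivalent: (i) $\mathbf X$ is prognostic; (ii) an improvement at $\tau$ exists; (iii) a horizon-free improvement exists.*

Under CCOD, the discrepancies used by Liu et al. (2026a) depend on the target, to first order, only through the augmentation term $m_{t,a}=-\mathbb I(A=a)S(t\mid a,\mathbf X)\mathcal H_t$. Accordingly, call a limit rule *time-specific* if $g_{t,a}$ is a measurable function of $(t,a)$, of $\Xi(m_{t,a})$, and of the source components of $\Xi$.

**Proposition 2.8.** *Consider the two curves.*

*(a) A time-specific rule with $D_\tau(h)\le0$ for all bounded $h$ has $g=0$.*

*(b) If the integrals in the risk are replaced by sums over a fixed finite grid, no horizon-free improvement exists.*

Thus Algorithm 1 relies both on its memory of the landmark and on continuous time.

## 3 EXAMPLES

**Proportional hazards.** Suppose $\lambda(t\mid a,\mathbf x)=\lambda_0(t)e(a,\mathbf x)$ with $e$ bounded, and let $E_a$ be the support of $e(a,\mathbf X)$. Linear independence of exponentials gives the following ranks.

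| Estimand | Rank | Improvement with no covariates | Improvement with one binary covariate and four distinct hazards |
|---|---|---|---|
| One curve | $\#E_a$ | No | No |
| Both curves | $\#E_0+\#E_1$ | No | Yes |
| Survival difference | $\#(E_0\cup E_1)$ | No | Yes |

The Weibull simulation design of Liu et al. (2026a) has an analytic kernel of infinite rank.

**The two criteria differ.** Take one curve, three covariate strata and $\tau=2$. Let the stratum hazards be $(1,1,2)$ on $(0,1)$ and $(1,2,2)$ on $(1,2)$. Each piece has rank two, and the total rank is three. An improvement at $\tau$ exists, but every such improvement is unsafe at some earlier horizon.

**Gaussian processes.** Observe a centered Gaussian process on $[0,\tau]$ plus a deterministic drift from its Cameron–Martin space. Estimate the drift under integrated squared error.

**Corollary 3.1.** *For Brownian motion and integrated Brownian motion, the observed path is admissible among adapted estimators. For twice-integrated Brownian motion, and for fractional Brownian motion with any Hurst index other than $1/2$, some adapted estimator has no larger risk at any horizon and strictly smaller risk at $\tau$, for every drift.*

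In particular, anticipation cannot be removed from the Brownian Stein estimators of Privault & Réveillac (2008).

## 4 DISCUSSION

Without hindsight, a two-arm study lies exactly at the critical dimension for Stein's phenomenon. Prognostic covariates supply the missing dimension, because populations at different risk carry early estimation errors forward at different rates.

**Limitations and future directions.** These results determine when a safe gain exists. They do not determine its largest size. The constant $\gamma$ is conservative, the gain it guarantees is small, and we report no numerical study. The guarantees are asymptotic and concern integrated risk; they provide neither confidence bands nor monotone curves. For a single contrast, a fully data-driven horizon-free estimator and an exact criterion beyond piecewise analytic kernels remain open.

## A TECHNICAL PROOFS

We use three classical facts.

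- **(F1)** If $\xi\sim N(\zeta,I_p)$ with $p\le2$, then $\xi$ is admissible under squared error (Stein, 1956). By strict convexity, any possibly randomized estimator whose risk is nowhere larger equals $\xi$ almost surely.
- **(F2)** If $(W,Z)$ is jointly Gaussian, $\mathbb EW=0$, and $f$ has a bounded continuous gradient, then $\mathbb E\{Wf(Z)\}=\operatorname{Cov}(Z,W)^\top\mathbb E\nabla f(Z)$ (Stein, 1981).
- **(F3)** Under weak convergence to a separable limit, expectations converge uniformly over any uniformly bounded, pointwise equicontinuous family (van der Vaart & Wellner, 1996, Section 1.12).

Perturbing $P^0$ by the factor $1+\epsilon h_0$ multiplies the hazard at $t$ by
$$\frac{1+\epsilon h_0(\mathbf X,A,t,1)}{1+\epsilon\,\mathbb E(h_0\mid Y\ge t,A,\mathbf X)}.$$
This has uniformly bounded first and second derivatives near $\epsilon=0$. Hence the expansion $\sqrt n\{\vartheta_{n,h}(t)-\vartheta(t)\}\to\langle\varphi_t,h\rangle$ is uniform in $t$. Likewise, $\sqrt n(\beta_{n,h}-\beta)\to\langle d,h\rangle$.

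### A.1 REDUCTION TO ADAPTED GAUSSIAN RULES

Lemmas A.1 and A.2 also hold, with the same proofs, for sums over a finite grid.

**Lemma A.1.** *For a non-anticipating estimator with $\mathcal R_\tau(0)<\infty$, there is an adapted rule $g$ with $D_u(h)\le\mathcal R_u(h)-\mathcal R_u^0$ for all $u$ and all bounded $h$.*

*Proof.* Define
$$\Xi_n(f)=\sum_kn_k^{-1/2}\sum_if_k(\mathcal O_{ki}),\qquad g_n=\sqrt n(\widehat\vartheta-\vartheta)-\Xi_n(\varphi).$$
Under $h=0$, the norm of $g_n$ in $\mathbb L=L^2([0,\tau];\mathbb R^J)$ is tight. Along a subsequence, the coordinates of $(\Xi_n,g_n)$ in orthonormal bases of $\mathbb H$ and $\mathbb L$ converge jointly in law to those of a pair $(\Xi,\Gamma)$. Tightness of the norm gives $\Gamma\in\mathbb L$. Together with $\mathbb E\,\Xi_n(f)^2=\|f\|^2$, it extends the convergence to any finite set of linear functionals.

The log likelihood ratio is $\Xi_n(h)-\|h\|^2/2+o_p(1)$. By Le Cam's third lemma, the limit under $\mathbb P_{n,h}$ is the law of $(\Xi,\Gamma)$ tilted by $\exp\{\Xi(h)-\|h\|^2/2\}$. Bound the loss below using finitely many basis coefficients on $[0,u]$, pass to the limit, and apply monotone convergence. This gives
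$$\mathcal R_u(h)\ge\mathbb E_h\int_0^u|W(\varphi_t)+\Gamma_t|^2dt.$$
The tilt depends only on $\Xi$, so $g=\mathbb E_h(\Gamma\mid\Xi)$ does not depend on $h$. Jensen's inequality gives the risk bound.

It remains to show that $g$ is adapted. Work under $h=0$ and take a bounded $e\perp\mathbb H_t$. Given all histories through $t$, the variable $\Xi_n(e)$ is a sum of independent centered terms of size $O(n^{-1/2})$, with total variance tending to $\|e\|^2$. Its conditional law therefore tends to $N(0,\|e\|^2)$.

Bounded elements are dense in $\mathbb H_t^\perp$, and $g_n\mathbb I_{[0,t]}$ is a function of those histories. Hence $\Xi(\mathbb H_t^\perp)$ is independent of $(\Xi(\mathbb H_t),\Gamma\mathbb I_{[0,t]})$. It follows that $g\mathbb I_{[0,t]}$ is a function of $\Xi(\mathbb H_t)$. Lebesgue differentiation from the left gives the same conclusion for $g_t$ at almost every $t$. $\square$

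### A.2 IMPOSSIBILITY IN RANK TWO

**Lemma A.2.** *Let $g$ be adapted and let $I$ be a time interval. Suppose $U\subset\mathbb H$ has dimension at most two. Suppose that, for $t\in I$, each $\varphi_{t,j}$ is the projection onto $\mathbb H_t$ of some $\bar\varphi_{t,j}\in U$, bounded and measurable in $t$. If the excess risk integrated over $I$ is nonpositive for every $h\in U$, then $g=0$ on $I$.*

*Proof.* Let $e$ be an orthonormal basis of $U$. Write $\xi=\Xi(e)$, $h=\zeta^\top e$ and $\bar\varphi_{t,j}=\alpha_{t,j}^\top e$. The variable $W(\bar\varphi_{t,j}-\varphi_{t,j})$ is centered and independent of $g_t$. The excess risk over $I$ therefore equals
$$2\,\mathbb E_h\{(\xi-\zeta)^\top F\}+\mathbb E_h\int_I|g_t|^2dt,\qquad F=\int_I\sum_j\alpha_{t,j}g_{t,j}\,dt.\tag{3}$$
By Cauchy–Schwarz, $|F|^2\le C\int_I|g_t|^2dt$ for some constant $C>0$.

Since $\xi$ is sufficient for $h\in U$, the function $f(\xi)=\mathbb E_h(F\mid\xi)/C$ does not depend on $\zeta$. By Jensen's inequality, (3) is at least
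$$C\,\mathbb E_\zeta\{2(\xi-\zeta)^\top f(\xi)+|f(\xi)|^2\}.$$
Now (F1) forces $f=0$. The first term of (3) then vanishes, so the second must vanish too. The laws indexed by $h\in\mathbb H$ are mutually absolutely continuous, so $g=0$ under all of them. $\square$

**Necessity in Theorems 2.4 and 2.5, and Proposition 2.8(b).** Suppose $\operatorname{rank}(I)\le2$. Take $\bar\varphi_{t,j}=\mathcal T_\tau v_{t,j}$ and let $U$ be their span over $t\in I$. Its elements are bounded functions. By (1) and the martingale property, the projection of $\bar\varphi_{t,j}$ onto $\mathbb H_t$ is $\varphi_{t,j}$. Thus Lemma A.2 applies.

If $\operatorname{rank}([0,\tau])\le2$, safety at $\tau$ forces the rule of Lemma A.1 to vanish. Hence $\mathcal R_u(h)\ge\mathcal R_u^0$ for all $(u,h)$.

If each piece has rank at most two, safety at the end of the first piece forces $g=0$ there. Safety at the end of the second piece then forces $g=0$ on the second, and so on. On a grid with $J=2$, the same induction applies to single grid points. $\square$

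### A.3 TRANSFER TO THE SAMPLE, AND SUFFICIENCY IN THEOREM 2.4

Put $W_n=\sqrt n(\widehat\vartheta^0-\vartheta_{n,h})$ and $N_n=\sqrt n(\widehat\beta^0-\beta_{n,h})$. The paths $t\mapsto\varphi_t$ have uniformly bounded variation, so they form a Donsker class. By Assumption 2.2 and Le Cam's third lemma, under $\mathbb P_{n,h}$,
$$(W_n,N_n)\rightsquigarrow(W(\varphi),W(d))$$
in the uniform norm. The limit has continuous paths because $t\mapsto\varphi_t$ is continuous in $L^2$.

**Lemma A.3.** *Suppose the scaled loss at horizon $u$ is at most $\mathcal L(W_n,Z_n)+o_p(1)$, where $\mathcal L\ge0$. Suppose the maps $(w,x)\mapsto\mathcal L(w,x+\zeta)$, $\zeta\in\mathbb R^3$, are pointwise equicontinuous, and that*
$$\mathbb E\,\mathcal L(W(\varphi),W(d)+\zeta)\le\mathcal R_u^0-\mathbb E\,V(W(d)+\zeta)\quad\text{for all }\zeta,$$
*where $V\ge0$ is bounded and continuous. Then $\mathcal R_u(h)\le\mathcal R_u^0$. The inequality is strict if $V>0$ and the messages are accurate.*

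*Proof.* We have $Z_n=N_n+\zeta_n$, where $\zeta_n=\sqrt n(\beta_{n,h}-\widetilde\beta_n)$ is independent of $(W_n,N_n)$. Condition on $\zeta_n$ and apply (F3) to $L\wedge\mathcal L$. This yields
$$\mathcal R_u(h)\le\mathcal R_u^0-\liminf_n\mathbb E\,V(W(d)+\zeta_n).$$
For accurate messages, $\zeta_n$ is tight by contiguity. The last limit is then positive when $V>0$. $\square$

In particular, consider the estimator $\widehat\vartheta^0(t)+n^{-1/2}g_t(Z_n)$. Suppose $g_t=0$ for $t\le s$, and $g_t$ is smooth in $z$ with uniformly bounded values and gradient. By (F2), Lemma A.3 applies whenever
$$\int_s^u\{2\operatorname{div}(\Psi_tg_t)(z)+|g_t(z)|^2\}\,dt\le-V(z)\quad\text{for all }z.\tag{4}$$

**Sufficiency in Theorem 2.4.** By continuity of the kernel, $\operatorname{rank}([s,\tau])\ge3$ for some $s\in(0,\tau)$. Because $S\sigma_s>0$, the functionals of $v$ in (2) separate points as $(a_i,Q_i)$ varies. Choose three that are linearly independent on the span of the kernel over $[s,\tau]$. Then $M=\int_s^\tau\Psi_t\Psi_t^\top dt$ is positive definite.

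Following the form of the estimators of Berger (1976), take
$$g_t(z)=-\Psi_t^\top M^{-1}z/q,\qquad q=1+z^\top M^{-1}z,\qquad t>s.$$
At $u=\tau$, the left side of (4) is $-6/q+5(q-1)/q^2\le-1/q$. $\square$

### A.4 SUFFICIENCY IN THEOREM 2.5

We now need (4) at every $u$. We arrange for the accumulated saving to be a positive density transported by the control system $\dot z=\Psi_tw_t$. Steering densities in this way is a standard idea in control theory (Brockett, 2012). Contracting $\mathbb R^p$ by a factor $\ell$ multiplies the density $|z|^{-2}$ by $\ell^{p-2}$. For $p=3$, a contraction from infinity can therefore build a positive saving out of an initial saving of zero.

**Lemma A.4.** *Measure time from $s$. Suppose $\Psi$ is continuous on $[0,t_0]$, where $t_0\le1$, and that for some $m\ge1$ and $c>0$,*
$$\int_t^{2t}\Psi_w\Psi_w^\top dw\succeq c\,t^mI_3,\qquad 0<t\le t_0/2.\tag{5}$$
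*Then there is a rule $g$, with uniformly bounded values and gradient, that satisfies (4) at every $u>0$ with a bounded continuous $V>0$ depending on $u$.*

*Proof.* Let $N=8m$. For $0<t\le t_0$, define
$$M_t=I_3+\int_t^{t_0}w^{-N}\Psi_w\Psi_w^\top dw,\qquad V_t(z)=\frac1{\det M_t\,(1+|M_t^{-1}z|^2)},$$
$$f_t(z)=-t^{-N}\Psi_t^\top M_t^{-1}z\,V_t(z).$$
By (5) and $M_t\succeq I_3$, with constants that may change from line to line,
$$c\,t^{m-N}I_3\preceq M_t\preceq C\,t^{-N}I_3.\tag{6}$$
Both $|f_t|$ and $\|\nabla f_t\|$ are at most $Ct^{-N}/\det M_t\le Ct^{2N-3m}$, so they are bounded.

We have $\Psi_tf_t=\dot M_tM_t^{-1}z\,V_t$, and direct differentiation gives
$$\partial_tV_t=-\operatorname{tr}(\dot M_tM_t^{-1})V_t-(\dot M_tM_t^{-1}z)^\top\nabla V_t=-\operatorname{div}(\Psi_tf_t).$$
Since $V_t\le1/\det M_t\to0$ as $t\downarrow0$,
$$\int_0^u\operatorname{div}(\Psi_tf_t)\,dt=-V_u.\tag{7}$$

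For the quadratic term, let $t\le u$. Then $|M_u^{-1}z|\le\|M_u^{-1}\|\|M_t\|\,|M_t^{-1}z|$ and $\|M_u^{-1}\|\|M_t\|\ge1$. By (6),
$$\frac{V_t}{V_u}\le\frac{\det M_u}{\det M_t}\|M_u^{-1}\|^2\|M_t\|^2\le C\,t^{N-3m}u^{-N-2m}.$$
Consequently,
$$|f_t|^2\le\frac{Ct^{-2N}V_t}{\det M_t}\le C\,t^{2N-6m}u^{-N-2m}V_u=C(t/u)^{10m}V_u.$$
Thus $\int_0^u|f_t|^2dt\le C_*V_u$ for a constant $C_*$ that does not depend on $(u,z)$.

Take $g_t=f_t/C_*$ for $t\le t_0$ and $g_t=0$ afterwards. By (7), inequality (4) holds with $V=V_{u\wedge t_0}/C_*$. $\square$

**Verification of (5).** Suppose $\Psi$ is analytic near $s$ and no $\xi\ne0$ makes $\xi^\top\Psi$ vanish identically there. The subspaces
$$\{\xi:\xi^\top\Psi_s^{(i)}=0\text{ for all }i\le p\}$$
decrease to $\{0\}$, so they equal $\{0\}$ for some finite $p$.

For unit $\xi$, the degree-$p$ Taylor polynomial of $\xi^\top\Psi$ at $s$ therefore has a coefficient vector bounded away from zero. By scaling and equivalence of norms on polynomials, its squared $L^2$ norm on $[s+t,s+2t]$ is at least $ct^{2p+1}$. The squared norm of the remainder is $O(t^{2p+3})$. Hence (5) holds with $m=2p+1$ and small $t_0$.

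To finish, take $s$ inside a piece of rank at least three. Choose three functionals in (2) that are linearly independent on the span of the kernel over that piece. Formula (2) defines an analytic $\Psi$ on the whole piece, and the identity theorem gives the required nonvanishing near $s$. Lemmas A.4 and A.3 complete the proof. $\square$

### A.5 PROOF OF THEOREM 2.6 AND COROLLARY 2.7

**Step 1: two deterministic inequalities.** Write $y=z_2/r$, $q=q_r(z)$ and $F=(F_0,F_1)$. Differentiation gives
$$(\partial_1+r\partial_2)F_0+\partial_3F_1=-\frac5q+\frac{20z_1^2-18z_1y+4y^2+4z_3^2}{q^2},\qquad \partial_r\frac rq=\frac1q+\frac{4y^2-6z_1y}{q^2}.$$
These two expressions sum to $-4/q^2$. Therefore
$$(\partial_1+r\partial_2)F_0+\partial_3F_1\le-\partial_r(r/q_r).\tag{8}$$

Next, the identity
$$10(5z_1^2-6z_1y+2y^2)-(2y-5z_1)^2=(5z_1-4y)^2$$
gives $|F|^2\le10/q_r$. The function $q_r$ is convex in $1/r$. Its value at $1/r=0$ is $1+5z_1^2+z_3^2$, which is at most $10q_r$ because $q_r\ge1+z_1^2/2+z_3^2$. Hence $q_R\le10q_r$ for $r\le R$, and
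$$\int_0^R|F(r,z)|^2dr\le100R/q_R(z).\tag{9}$$

**Step 2: removing the estimated coefficients.** Almost everywhere, $(\log b_i)'\in[-\bar\lambda,0]$. Thus $b_i\in[e^{-\bar\lambda\tau},1]$, and $\kappa$ and $\rho$ are $B$-Lipschitz. By construction, $\widehat\rho$ is nondecreasing and $B$-Lipschitz, and it starts at zero. Moreover,
$$\|\widehat\rho-\rho\|_\infty\le\|\widehat\kappa-\kappa\|_\infty=o_p(1),$$
also under $\mathbb P_{n,h}$ by contiguity.

Horizons $u\le s$ are trivial, so fix $u>s$. Expand the squared error and use $\gamma^2\widehat\rho_t'/\widehat b_i(t)^2\le\gamma/100$. The scaled loss is then bounded by the following expression, with hats on $b_i$, $\rho$ and $z$:
$$\int_0^u|W_n|^2dt+2\gamma\int_s^u\left\{\frac{W_n(t,0)F_0(\rho_t,z)}{b_1(t)}+\frac{W_n(t,1)F_1(\rho_t,z)}{b_3(t)}\right\}d\rho_t+\frac\gamma{100}\int_0^{\rho_u}|F(r,z)|^2dr.\tag{10}$$
Here $z$ is defined like $\widehat z$, using the true $\psi_i(s)$.

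Removing the hats changes (10) by $o_p(1)$, uniformly in the value of $Z_n$. To see this, multiply $F$ by a continuous cutoff that vanishes for $r\le\delta$ and equals one for $r\ge2\delta$. Since $F$ is bounded, this changes either version by $O_p(\delta)$.

For bounded $r$, the truncated $F$ is uniformly continuous and vanishes as $|z|\to\infty$. Since $\widehat z=\{I_3+o_p(1)\}z$, the integrands with and without hats differ uniformly by $o_p(1)$. The integrands without hats are asymptotically equicontinuous in $t$, uniformly in $z$. Approximating them by step functions allows $d\widehat\rho$ to be replaced by $d\rho$. Now let $\delta\downarrow0$.

Take (10) as $\mathcal L$ in Lemma A.3. It is nonnegative because it bounds the loss of the rule with true coefficients. The same cutoff argument gives its equicontinuity.

**Step 3: the Gaussian risk.** In the limit, $z$ is Gaussian with an arbitrary mean. By (2),
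$$\operatorname{Cov}\{z,W(\varphi_{t,0})\}=b_1(t)(1,\kappa_t,0)^\top,\qquad \operatorname{Cov}\{z,W(\varphi_{t,1})\}=b_3(t)(0,0,1)^\top.$$
The clock is locally constant wherever $\kappa_t<\rho_t$. Hence $\kappa_t=\rho_t$ for $d\rho$-almost every $t$.

If $\rho_u=0$, the last two terms of (10) vanish. Otherwise, put $R=\rho_u$. By (F2) and the substitution $r=\rho_t$, the middle term has expectation
$$2\gamma\lim_{\delta\downarrow0}\int_\delta^R\mathbb E\{(\partial_1+r\partial_2)F_0+\partial_3F_1\}\,dr\le-2\gamma\,\mathbb E\{R/q_R(z)\}.$$
This uses (8) and $\delta/q_\delta\le\delta$. By (9), the last term of (10) has expectation at most $\gamma\,\mathbb E\{R/q_R(z)\}$. Lemma A.3 with $V=\gamma R/q_R$ proves Theorem 2.6. $\square$

**Proof of Corollary 2.7.** For the two curves, the rank is the sum over $a$ of $\dim\operatorname{span}\{S(t\mid a,\cdot):t\le\tau\}$. If $\mathbf X$ is not prognostic, the rank is two, and Section A.2 rules out (ii) and (iii).

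Suppose $\mathbf X$ is prognostic, say in arm $0$. Then $S(t\mid0,\mathbf X)/S(s\mid0,\mathbf X)$ is nonconstant for some $0<s<t$. Otherwise, letting $s\downarrow0$ would make every $S(t\mid0,\mathbf X)$ constant.

Split the covariate space into two sets of positive probability by thresholding this ratio. Let $Q_1$ and $Q_2$ be the target covariate law conditioned on the lower and upper set, respectively. Each $b_i(t)$ is a weighted average of the ratio under $Q_i$, so $\kappa_t>0$ and $\rho_\tau>0$. Theorem 2.6 with any accurate message gives (ii) and (iii). $\square$

### A.6 PROOFS OF PROPOSITION 2.8(a) AND COROLLARY 3.1

**Proposition 2.8(a).** Perturb only the target, and put $\mu_h(t,a)=\langle m_{t,a},h\rangle$. The noise $W(\varphi_{t,a}-m_{t,a})$ is independent of $g_{t,a}$. The excess risk at $(t,a)$ is therefore $e_{t,a}(\mu_h(t,a))$, where $e_{t,a}$ is the excess risk function of a randomized estimator of a scalar normal mean.

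These functions are uniformly bounded below, and they are lower semicontinuous by Fatou's lemma. By (F1), whenever $g_{t,a}\ne0$ there is a rational $\mu$ with $e_{t,a}(\mu)>0$. Let $\mu^*(t,a)$ be the first such rational in a fixed enumeration, and let it be zero where $g_{t,a}=0$.

The functions $\mu_h$ are dense in $\mathbb L$. Indeed, if $\alpha$ is orthogonal to all of them, then
$$\int_0^\tau\left\{\int_u^\tau\alpha(t,A)S(t\mid A,\mathbf X)\,dt\right\}d\mathcal H_u=0\quad\text{almost surely}.$$
Since $\sigma_u$ is strictly increasing, the inner integral vanishes for all $u$, so $\alpha=0$.

We may therefore choose bounded $h_i$ with $\mu_{h_i}\to\mu^*$ almost everywhere. Fatou's lemma gives
$$\sum_a\int_0^\tau e_{t,a}(\mu^*(t,a))\,dt\le\liminf_iD_\tau(h_i)\le0.$$
This forces $g=0$. $\square$

**Corollary 3.1.** Let $\mathbb H_t$ be the closed span of the noise process through time $t$, and let $\varphi_t$ be its value at $t$. For Brownian motion $B$ and its integral $I$,
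$$B_t=\mathbb E(B_\tau\mid\mathcal F_t),\qquad I_t=\mathbb E\{I_\tau-(\tau-t)B_\tau\mid\mathcal F_t\},$$
where $\mathcal F_t$ is the Brownian filtration. Lemma A.2 applies with $\dim U=1$ and $\dim U=2$, respectively.

For twice-integrated Brownian motion, let $Z$ consist of the observed value and its first two derivatives at $s\in(0,\tau)$. Its covariance $\Sigma$ is nonsingular, and for $t\ge s$,
$$\Psi_t=\Sigma\,\big(1,\ t-s,\ (t-s)^2/2\big)^\top.$$

For Hurst index $H\ne1/2$, let $Z$ consist of the observations at times $0<s_1<s_2<s_3<s$. Then
$$\Psi_t(i)=\tfrac12\{s_i^{2H}+t^{2H}-(t-s_i)^{2H}\},$$
which is analytic for $t>s_3$. Because $2H$ is not an integer, the singularities at $s_3$, $s_2$ and $s_1$, taken in that order, show that the three functions are linearly independent.

In both cases (5) holds by Section A.4. Lemma A.4 and (F2) then give the dominating adapted estimator. $\square$
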